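# Band-limited cores of Dirichlet forms and the recovery of random point fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osada and Tanemura proved that polynomials in linear statistics form a core of the Dirichlet form of Dyson's model. We ask which frequencies the test functions must contain. Let $\mu$ be a stationary mixing point field on $\mathbb R^d$ of intensity $\rho$, with an exponential moment and absolutely continuous local conditional laws. Let $\Omega$ be a bounded symmetric open set of frequencies. If $|\Omega|>(2\pi)^d d\rho$, the linear statistics with spectrum in $\Omega$ determine the configuration almost surely, whatever the shape of $\Omega$. Suppose also that the form is closable. Then the polynomials in these statistics are not a core if $|\Omega|<(2\pi)^d d\rho$, and they are a core if $d=1$, $0\in\Omega$ and $|\Omega|>2\pi\rho$. The hypotheses hold for $\mathrm{Sine}_\beta$ with any $\beta>0$, and for the Poisson and Ginibre fields.

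## 1. Introduction.

The bulk scaling limit of the Gaussian $\beta$-ensemble is the random point field $\mathrm{Sine}_\beta$ [22]. For $\beta=2$ it is determinantal with kernel $\sin(x-y)/\pi(x-y)$, and it is the reversible measure of Dyson's model
$$dX_j(t)=dB_j(t)+\sum_{k\ne j}\frac{dt}{X_j(t)-X_k(t)} .$$
Such dynamics can be constructed from a Dirichlet form on the configuration space [18]. Osada and Tanemura [20] showed that the polynomials in the linear statistics $\langle\phi,\xi\rangle=\sum_{x\in\xi}\phi(x)$, $\phi\in C_0^\infty$, are a core of this form.

Compactly supported test functions contain all frequencies. In random matrix theory one often has access only to test functions whose Fourier transforms are supported in a given set $\Omega$. We ask for which $\Omega$ the polynomials are still a core.

A box of volume $V$ in $\mathbb R^d$ contains about $\rho V$ particles, which have $d\rho V$ real coordinates. It carries about $|\Omega|V/(2\pi)^d$ real Fourier modes with frequency in $\Omega$. This count, which underlies the collective coordinates of Percus and Yevick [21], suggests the threshold
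$$|\Omega|=(2\pi)^d\,d\rho. \tag{1.1}$$
The count does not show that the nonlinear map from particles to modes is injective, and it can be wrong. For the randomly shifted lattice $\mathbb Z$, all statistics with spectrum in $(-2\pi,2\pi)$ are constant, although this interval has twice the measure (1.1).

We consider stationary mixing fields with an exponential moment and local conditional densities. In every dimension, any bounded symmetric open set of measure above (1.1) determines the configuration, and no such set of measure below (1.1) gives a core. In one dimension, every such set above (1.1) that contains the origin gives a core. For Dyson's model the threshold is $|\Omega|=2$, the length of the spectrum of the sine kernel.

For finitely many particles, recovery from Fourier coefficients is studied in [13] on the line, and in [9] on the torus with $O(N\log^{d-1}N)$ specially placed frequencies. When $\Omega$ is a single interval, uniqueness is related to the oscillation theorems of Eremenko and Novikov [10] and of Mitkovski and Poltoratski [17]. Landau's theorem [15] and the completeness theorems of Ghosh [11] and Bufetov [5] concern the linear problem of recovering a band-limited function from its values at the particles. Lagarias and Rodgers [14] showed that band-limited *correlation functions* can fail to distinguish the sine process from a lattice-supported process. Their sums run over distinct particles, so they differ from the polynomials considered here. Wu and Verdú [23] identified information dimension as the threshold for lossless compression by a freely chosen linear encoder. In our problem the encoder is prescribed.

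The proof has three steps.

(i) We show that the band-limited functions whose gradients vanish at all particles have no other common critical point.

(ii) We show by an entropy estimate that a second stationary configuration with the same statistics consists of such critical points.

(iii) For $d=1$ we strengthen uniqueness to a Lipschitz estimate, and construct cut-off functions from the same statistics.

Steps (i) and (ii) are an infinite-volume version of the use of Terracini's lemma and contact loci to prove generic identifiability [6, 7]. Von Neumann dimension [16] replaces the count of parameters, and entropy is summed over scales as in [12]. Step (iii) uses the classical device, central to [10, 17], of testing against a function with prescribed sign changes.

## 2. Preliminaries

Let $\mathfrak M$ be the configuration space over $\mathbb R^d$ with the vague topology. We write $\tau_s\xi=\xi(\cdot+s)$, $I_k=k+[0,1)^d$ for $k\in\mathbb Z^d$, and $\mathbf E$ for expectation.

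Let $\mathcal D_\infty$ be the set of local smooth functions on $\mathfrak M$, as in [20]. For $f\in\mathcal D_\infty$, let $\nabla f(\xi)\in\ell^2(\xi;\mathbb R^d)$ be the gradient in the particle positions. For a probability $\mu$ on $\mathfrak M$ put
$$\mathcal E^\mu(f,g)=\frac12\int\nabla f\cdot\nabla g\,d\mu,\qquad \|f\|_1^2=\mathcal E^\mu(f,f)+\|f\|^2_{L^2(\mu)},$$
and $\mathcal D_\infty^\mu=\{f\in\mathcal D_\infty:\|f\|_1<\infty\}$. If this form is closable, $\mathcal D^\mu$ denotes the domain of its closure, to which $\nabla$ extends. A *core* is a subspace that is dense in $\mathcal D^\mu$ for $\|\cdot\|_1$.

The *spectrum* of $\phi$ is the support of $\hat\phi(p)=\int e^{-ip\cdot x}\phi(x)\,dx$. Throughout, $\Omega=-\Omega$ is a nonempty bounded open set, and $\sigma=|\Omega|/(2\pi)^d$. Let $PW_\Omega$ be the space of real $\phi\in L^2(\mathbb R^d)$ with $\hat\phi=0$ a.e. outside $\Omega$. Let $\mathcal S_\Omega$ be its dense subspace defined by $\hat\phi\in C_0^\infty(\Omega)$. We denote by $\mathcal P_\Omega$ the set of polynomials in finitely many statistics $\langle\phi,\xi\rangle$ with $\phi\in\mathcal S_\Omega$.

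We recall von Neumann dimension. Let $\mathbb Z^d$ act on a probability space, preserving the measure. Consider random Hilbert spaces $\bigoplus_{k\in\mathbb Z^d}\mathcal H_k$ whose summands are shifted by the action. Examples are $L^2(\mathbb R^d)$ and $\ell^2(\xi;\mathbb R^d)$, decomposed according to the cubes $I_k$. Let $1_k$ be the projection onto $\mathcal H_k$. A random subspace or operator is *covariant* if it is measurable and compatible with the action. For a covariant closed subspace $H$ with projection $\Pi_H$, set
$$\dim H=\mathbf E\|1_0\Pi_H\|_{HS}^2 .$$
This is additive on orthogonal sums, and it vanishes only if $H=0$ a.s. We have $\dim PW_\Omega=\sigma$ and $\dim\ell^2(\xi;\mathbb R^d)=d\,\mathbf E\xi(I_0)$.

If $G$ is a bounded covariant operator on $H$, then
$$\dim H=\dim\ker G+\dim\overline{GH}. \tag{2.1}$$
Indeed, the partial isometry $U$ in the polar decomposition of $G$ satisfies
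$$\mathbf E\|1_0U\|_{HS}^2=\sum_k\mathbf E\|1_0U1_k\|_{HS}^2=\sum_k\mathbf E\|1_{-k}U1_0\|_{HS}^2=\mathbf E\|U1_0\|_{HS}^2 .$$

Projections of Borel sets, and suprema over their sections, are universally measurable. We use this without comment.

## 3. Main results.

We impose the following conditions on $\mu$.

**(A.0)** $\mu$ is translation invariant and mixing, has intensity $\rho\in(0,\infty)$, and satisfies $\mathbf E e^{c\xi(I_0)}<\infty$ for some $c>0$.

**(A.1)** $(\mathcal E^\mu,\mathcal D^\mu_\infty)$ is closable on $L^2(\mu)$.

**(A.2)** For each cube $Q$ and $n\ge1$, given $\xi|_{Q^c}$ and $\xi(Q)=n$, the particles in $Q$ have an absolutely continuous joint law.

By (A.2), $\xi$ has no multiple points. By (A.0) and Jensen's inequality, $\langle|\phi|,\xi\rangle$ has an exponential moment for every Schwartz function $\phi$. Truncating the test functions then shows that $\mathcal P_\Omega\subset\mathcal D^\mu$ under (A.1).

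**Theorem 3.1.** *Assume* (A.0)–(A.2).

(i) *If $|\Omega|<(2\pi)^d d\rho$, then $\mathcal P_\Omega$ is not a core of $(\mathcal E^\mu,\mathcal D^\mu)$.*

(ii) *If $d=1$, $0\in\Omega$ and $|\Omega|>2\pi\rho$, then $\mathcal P_\Omega$ is a core.*

**Theorem 3.2.** *Assume* (A.0) *and* (A.2)*. Let $d\ge1$ and $|\Omega|>(2\pi)^d d\rho$. Then $\xi$ is $\mu$-a.s. a measurable function of the statistics $\langle\phi,\xi\rangle$, $\phi\in\mathcal S_\Omega$, and $\mathcal P_\Omega$ is dense in $L^2(\mu)$.*

Theorem 3.2 does not require $0\in\Omega$. We do not treat the equality case (1.1). We also leave open the core property above the threshold when $d\ge2$ or $0\notin\Omega$, and the failure of $L^2$-density below it.

Poisson fields satisfy all three conditions; see [1] for (A.1). We now turn to random matrices.

**Corollary 3.3.** *Let $\beta>0$, let $\mu$ be $\mathrm{Sine}_\beta$ with intensity $1/\pi$, and let $0\in\Omega$. Then $\mathcal P_\Omega$ is a core if $|\Omega|>2$, and is not a core if $|\Omega|<2$. The Ginibre field with intensity $1/\pi$ is a.s. determined by its statistics with spectrum in any $\Omega\subset\mathbb R^2$ of area greater than $8\pi$.*

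*Proof.* $\mathrm{Sine}_\beta$ is stationary with exponential tails [22, Proposition 9]. It is tail trivial [3], hence mixing. Its form is closable [2, Theorem 1.5], and the DLR equations [8] give (A.2). The Ginibre field is stationary and determinantal, so it has exponential moments and is tail trivial [19]. It is quasi-Gibbs [18], which gives (A.2). ∎

## 4. Proofs of Theorem 3.1 (i) and Theorem 3.2.

Let $Z$ be a $\mathbb Z^d$-stationary random configuration of finite intensity, with multiple points listed separately. Put
$$W(Z)=\{\phi\in PW_\Omega:\nabla\phi=0\text{ on }Z\},$$
and let $R(Z)$ be the closure of $\{\nabla\phi|_Z:\phi\in\mathcal S_\Omega\}$ in $\ell^2(Z;\mathbb R^d)$.

**Lemma 4.1.** $\dim W(Z)+\dim R(Z)=\sigma$.

*Proof.* Let $w=Z(I_k)^{-1/2}$ on $Z\cap I_k$, and put $S\phi=w\nabla\phi|_Z$. The Plancherel–Pólya inequality $\sum_k\sup_{I_k}|\nabla\phi|^2\le C\|\phi\|_{L^2}^2$ shows that $S$ is bounded on $PW_\Omega$. Its kernel is $W(Z)$. Multiplication by $w$ is bounded and injective, and maps $R(Z)$ onto a dense subspace of the closure of the range of $S$. Apply (2.1) to both operators. ∎

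**Proof of Theorem 3.1 (i).** The gradient of an element of $\mathcal P_\Omega$ lies in $R(\xi)$ a.s. If $\mathcal P_\Omega$ is a core, the same holds for $\langle g,\xi\rangle$ with $g\in C_0^\infty$. A countable family of such $g$ gives $R(\xi)=\ell^2(\xi;\mathbb R^d)$ a.s. Lemma 4.1 then gives $d\rho\le\sigma$. ∎

For the rest of this section, let $\sigma>d\rho$. For a closed subspace $W\subset PW_\Omega$, let $K_W(x)=\sup\{\phi(x)^2:\phi\in W,\ \|\phi\|_{L^2}\le1\}$ be the diagonal of its reproducing kernel. Call $W$ *large* if
$$\liminf_{t\to\infty}t^{-d}\int_{|x|<t}K_W(x)\,dx>0 .$$
Closed subspaces of finite codimension in a large space are large. Since
$$\mathbf E\int_{I_0}K_{W(\xi)}=\dim W(\xi)\ge\sigma-d\rho>0,$$
the ergodic theorem shows that $W(\xi)$ is a.s. large.

**Lemma 4.2.** *Let $W$ be large and $m,n\ge1$. For Lebesgue-a.e. $(x_1,\dots,x_m)$, the derivatives of order at most $n$ at $x_1,\dots,x_m$ are linearly independent functionals on $W$.*

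*Proof.* It suffices to treat $m=1$. The general case follows by induction, applied to the subspace on which the derivatives at the previous points vanish.

The Gram determinant of the functionals is real analytic in $x$. Suppose that it vanishes identically. Near a point of maximal rank, all $\phi\in W$ then satisfy one nontrivial linear differential equation with analytic coefficients. Let $n'$ be its order, and choose $x_0$ where its principal symbol is not the zero polynomial.

Differentiating the equation at most $k-n'$ times gives $\binom{k-n'+d}{d}$ relations among the derivatives of order at most $k$ at $x_0$. They are independent, because multiplication by the principal symbol is injective on polynomials. Hence the subspace $W_k\subset W$ on which all these derivatives vanish has codimension $O(k^{d-1})$.

Let $a=\sup_{p\in\Omega}|p|$. For $\phi\in W_k$ of norm one, Taylor's formula gives
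$$|\phi(x)|\le C\,(a|x-x_0|)^{k+1}/(k+1)!\,.$$
Thus $K_{W_k}$ is exponentially small in $k$ on the ball $|x-x_0|\le k/(4a)$. The integral of $K_W$ over this ball is therefore $O(k^{d-1})$, which contradicts largeness. ∎

**Lemma 4.3.** *We have $\dim W(\xi)=\sigma-d\rho$, and the following hold for $\mu$-a.e. $\xi$.*

(a) *For each $x\in\xi$, the map $\phi\mapsto\nabla\phi(x)$ sends $W(\xi-\delta_x)$ onto $\mathbb R^d$.*

(b) *For each $y\notin\xi$, some $\phi\in W(\xi)$ has $\nabla\phi(y)\neq0$.*

*Proof.* Suppose a Lebesgue null set $\mathcal N(\zeta)\subset(\mathbb R^d)^m$ is assigned measurably to each configuration $\zeta$. By (A.2) in large cubes and Fubini's theorem, a.s. no distinct particles of $\xi$ satisfy
$$(x_1,\dots,x_m)\in\mathcal N\Big(\xi-\sum_i\delta_{x_i}\Big). \tag{4.1}$$
The space $W(\xi-\sum_i\delta_{x_i})$ contains $W(\xi)$, so it is large. Lemma 4.2 therefore gives (a). It also shows that, for any two particles, the derivatives of order at most two at $x_1,x_2$ are independent on $W(\xi-\delta_{x_1}-\delta_{x_2})$.

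Let $W_0$ be the closed span of the spaces $W(\xi-\delta_x)$, $x\in\xi$. By (a), the operator $S$ of Lemma 4.1 has dense range in $\ell^2(\xi;\mathbb R^d)$, both on $W_0$ and on $PW_\Omega$. In both cases its kernel is $W(\xi)$. So (2.1) gives $\dim W(\xi)=\sigma-d\rho$ and $W_0=PW_\Omega$ a.s.

Suppose that (b) fails at $y$. For each $x\in\xi$ there is then $v_x\in\mathbb R^d$ such that
$$\partial_1\phi(y)=v_x\cdot\nabla\phi(x)\qquad\text{for }\phi\in W(\xi-\delta_x).$$
If only finitely many $v_x$ were nonzero, the identity $\partial_1\phi(y)=\sum_xv_x\cdot\nabla\phi(x)$ would hold on $W_0=PW_\Omega$. This would give $p_1e^{ip\cdot y}=\sum_x(v_x\cdot p)e^{ip\cdot x}$ for $p\in\Omega$, which is impossible since $y\notin\xi$.

So there are two particles $x_1,x_2$ whose vectors $v_1,v_2$ are nonzero. By (a), the space $W'=W(\xi-\delta_{x_1}-\delta_{x_2})$ equals $W(\xi-\delta_{x_1})+W(\xi-\delta_{x_2})$. Hence
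$$\partial_1\phi(y)=v_1\cdot\nabla\phi(x_1)+v_2\cdot\nabla\phi(x_2)\qquad(\phi\in W'). \tag{4.2}$$

Now fix $W'$. Consider the solutions $(y,x_1,x_2,v_1,v_2)$ of (4.2) for which $v_1,v_2\ne0$ and the derivatives of order at most two at $x_1,x_2$ are independent on $W'$. The differential of the right side in $(x_1,x_2,v_1,v_2)$ is
$$\sum_{i=1,2}\big[\dot v_i\cdot\nabla\phi(x_i)+\nabla^2\phi(x_i)(v_i,\dot x_i)\big].$$
It vanishes on $W'$ only if all $\dot v_i$ and $\dot x_i$ are zero. Apply the implicit function theorem to $4d$ suitable elements of $W'$. Near each such solution, $(x_1,x_2)$ is a smooth function of $y$.

The possible pairs $(x_1,x_2)$ thus lie in countably many smooth images of open subsets of $\mathbb R^d$. They form a null set in $\mathbb R^{2d}$, and (4.1) excludes them. ∎

**Lemma 4.4.** *Let $(\xi,\eta)$ be random configurations with a $\mathbb Z^d$-invariant joint law. Suppose that $\xi$ has law $\mu$, that $\mathbf E\eta(I_0)=\rho$ and $\mathbf E\eta(I_0)^2<\infty$, and that a.s.*
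$$\langle\phi,\xi\rangle=\langle\phi,\eta\rangle\qquad\text{for all }\phi\in\mathcal S_\Omega. \tag{4.3}$$
*Then a.s. every point of $\eta$ is a point of $\xi$.*

*Proof.* Let $Z$ list the points of $\xi$ with sign $s_z=1$ and those of $\eta$ with sign $s_z=-1$. Put $r=\dim R(Z)$. We shall prove that $r\le d\rho$. Lemmas 4.1 and 4.3 then give $\dim W(Z)\ge\dim W(\xi)$. Since $W(Z)\subset W(\xi)$, these spaces coincide a.s., and Lemma 4.3 (b) gives the claim.

Let $Q=[0,L)^d$ and $1/\varepsilon\in\mathbb N$. Let $Z_L^\varepsilon$ record the number of points of each sign in each cube of the $\varepsilon$-grid in $Q$. The Shannon entropy rate
$$h(\varepsilon)=\lim_{L\to\infty}L^{-d}H(Z^\varepsilon_L)$$
exists and is finite. By the chain rule, $h(\varepsilon)$ is at least the conditional entropy of the $\varepsilon$-discretization of $\xi|_{I_0}$, given $\xi|_{I_0^c}$ and $\xi(I_0)$. For an absolutely continuous law of $n$ points in $I_0$, this entropy is at least $(dn-o(1))\log(1/\varepsilon)$. So (A.2) and Fatou's lemma give
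$$\liminf_{\varepsilon\to0}\frac{h(\varepsilon)}{\log(1/\varepsilon)}\ge d\rho. \tag{4.4}$$

*Step 1: a matrix with many large singular values.* Let $\{\phi_j\}$ be dense in $\mathcal S_\Omega$ for the Schwartz topology, let $\Pi=\Pi_{R(Z)}$, and fix $\theta>0$. Denote the standard basis of $\ell^2(Z;\mathbb R^d)$ by $e_{z,a}$. For $z\in Z\cap I_k$ and $a\le d$, take the first $j$ for which $\nabla\phi_j(\cdot-k)|_Z$ is within $\theta$ of $\Pi e_{z,a}$. Let $A_{z,a}$ be this vector if $j\le m$ and $Z(I_k)\le m$, and zero otherwise. Fix $m$ so large that
$$\mathbf E\sum_{z\in I_0}\sum_a|A_{z,a}-\Pi e_{z,a}|^2\le C\theta^2 . \tag{4.5}$$
In this proof, $C$ depends only on $d$ and $\rho$, while $C_m$ is independent of $L$, $\varepsilon$ and the parameter $\delta$ below.

Write $z=\bar z+\varepsilon V_z$, where $\bar z$ is the corner of the grid cube containing $z$ and $V_z\in[0,1)^d$. Define a matrix $B$ with entries $s_z\partial_a\phi_j(\bar z-k)$. Its rows are indexed by $(j,k)$ with $j\le m$ and $k\in Q\cap\mathbb Z^d$. Its columns are indexed by $(z,a)$ with $z\in Z\cap Q$.

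The compression $\Pi_Q=1_Q\Pi1_Q$ satisfies $\mathbf E\operatorname{tr}\Pi_Q=rL^d$ and
$$\mathbf E\operatorname{tr}(\Pi_Q-\Pi_Q^2)=\mathbf E\|1_{Q^c}\Pi1_Q\|_{HS}^2=o(L^d).$$
So on average it has at least $rL^d-o(L^d)$ eigenvalues in $[1/2,1]$.

Let $\bar A$ be the compression to $Q$ of the matrix with rows $A_{z,a}$, with the gradients evaluated at the corners. By (4.5),
$$\mathbf E\|\bar A-\Pi_Q\|_{HS}^2\le(C\theta^2+C_m\varepsilon^2)L^d .$$
Up to the signs $s_z$, each nonzero row of $\bar A$ is a row of $B$, and each row of $B$ is used at most $dm$ times. Mirsky's inequality bounds the $\ell^2$ distance between the singular values of two matrices by their Hilbert–Schmidt distance. Consequently, for small $\varepsilon$ and large $L$, the number $n_B$ of singular values of $B$ that are at least $c_m=1/(4\sqrt{dm})$ satisfies
$$\mathbf En_B\ge(r-C\theta^2)L^d. \tag{4.6}$$

*Step 2: the entropy gained between two scales.* Let $1/\delta\in\mathbb N$ be large and $\varepsilon\le\delta$. Put
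$$b_{jk}=-\varepsilon^{-1}\sum_{z\in Z\cap Q}s_z\phi_j(\bar z-k),$$
and $V=(V_z)_{z\in Z\cap Q}$. By (4.3) and Taylor's formula,
$$|(BV-b)_{jk}|\le\varepsilon^{-1}\sum_{z\notin Q}|\phi_j(z-k)|+C_m\varepsilon\sum_z(1+|z-k|)^{-d-1}.$$
The expected sum over $(j,k)$ of the squares of the first term is $o(L^d)$.

Let $\tilde V$ be uniformly distributed in the cube of the $\delta$-grid that contains $V$. Replacing $V$ by $\tilde V$ adds an error like the last term, with $\delta$ in place of $\varepsilon$. Thus, for large $L$,
$$\mathbf E|B\tilde V-b|^2\le C_m\delta^2L^d .$$

Condition on $Z_L^\varepsilon$, and order the points lexicographically within each grid cube and sign. Then $B$, $b$ and the length $n=dZ(Q)$ of $V$ are known. The grid cube containing $V$ determines $Z_L^{\varepsilon\delta}$. Its entropy is $n\log(1/\delta)$ plus the differential entropy of $\tilde V$.

Compare the law of $\tilde V$ with the Gaussian density proportional to $\exp(-\frac12|v|^2-\frac1{2\delta^2}|Bv-b|^2)$. Gibbs' inequality bounds the differential entropy by
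$$Cn+\frac1{2\delta^2}\mathbf E\big[\,|B\tilde V-b|^2\bigm|Z_L^\varepsilon\big]-\frac12\log\det(1+\delta^{-2}B^*B).$$
Here $\frac12\log\det(1+\delta^{-2}B^*B)\ge n_B\log(c_m/\delta)$. Average over $Z_L^\varepsilon$, use (4.6) and $\mathbf En=2d\rho L^d$, and let $L\to\infty$. We obtain
$$h(\varepsilon\delta)-h(\varepsilon)\le(2d\rho-r+C\theta^2)\log(1/\delta)+C_m .$$
Summing over $\varepsilon=\delta,\delta^2,\dots$ and comparing with (4.4) gives
$$d\rho\le2d\rho-r+C\theta^2+\frac{C_m}{\log(1/\delta)} .$$
Let $\delta\to0$ and then $\theta\to0$. This proves $r\le d\rho$. ∎

**Proof of Theorem 3.2.** Let $\mathcal G$ be the $\sigma$-field generated by the statistics. It is translation invariant, and it is countably generated up to null sets. Take two copies $\xi,\eta$ of the field that are conditionally independent given $\mathcal G$. They satisfy the hypotheses of Lemma 4.4. Both are simple and have intensity $\rho$, so $\xi=\eta$ a.s. Hence the conditional law of $\xi$ given $\mathcal G$ is a point mass.

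Let $u\in L^2(\mu)$ be orthogonal to $\mathcal P_\Omega$, and let $Y$ be a vector of $n$ statistics. By (A.0), $t\mapsto\mathbf E[ue^{it\cdot Y}]$ is holomorphic near $\mathbb R^n$. All its derivatives vanish at $0$, so $\mathbf E[u\mid Y]=0$. Martingale convergence gives $u=\mathbf E[u\mid\mathcal G]=0$. ∎

## 5. Proof of Theorem 3.1 (ii).

Let $\mathcal F$ be the closure of $\mathcal P_\Omega$ in $\mathcal D^\mu$.

**Lemma 5.1.** (a) *$\mathcal F$ is stable under Lipschitz functions of finitely many of its elements. If $f_n\in\mathcal F$, $\sup_n\|f_n\|_1<\infty$ and $f_n\to f$ a.e., then $f\in\mathcal F$. A common pointwise bound on $|\nabla f_n|$ also bounds $|\nabla f|$.*

(b) *If $\langle g,\cdot\rangle\in\mathcal F$ for all $g\in C_0^\infty$, then $\mathcal F=\mathcal D^\mu$.*

*Proof.* The analyticity argument just given also works for the inner product of $\|\cdot\|_1$. With Fourier inversion and truncation, it shows that $\Phi(Y)\in\mathcal F$ for every smooth $\Phi$ with polynomially bounded derivatives. Part (a) now follows from the chain rule and the Banach–Saks theorem, as in [4, Chapter I].

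For (b) we use the Möbius expansion of [20]. It suffices to approximate a bounded $f\in\mathcal D_\infty^\mu$ that depends only on a compact set $K$. Take $0\le g\in C_0^\infty$ equal to $1$ on a neighborhood $K'$ of $K$, and put $\omega_n=1\wedge(2-\langle g,\xi\rangle/n)_+$. Then $\omega_nf\to f$ in $\|\cdot\|_1$.

On $\{\omega_n>0\}$ there are at most $2n$ particles in $K'$. There the Möbius expansion writes $f$ as a finite sum of terms $\sum_{\text{distinct}}f_k(x_{i_1},\dots,x_{i_k})$, with $f_k$ smooth and supported in $K^k$. Approximate each $f_k$ in $C^1$ by sums of tensor products supported in $(K')^k$. The resulting sums over distinct particles are polynomials in linear statistics. So $\omega_nf\in\mathcal F$ by (a). ∎

We shall also use the standard facts that $|\nabla(f\vee g)|\le|\nabla f|\vee|\nabla g|$, and that $\nabla f=0$ a.e. on each level set of $f$.

Choose a symmetric open set $\Omega'$ with $|\Omega'|>2\pi\rho$, and $b>0$, such that
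$$\overline{\Omega'}+[-4b,4b]\subset\Omega\setminus\{0\},\qquad[-b,b]\subset\Omega. \tag{5.1}$$
Choose an even Schwartz function $\chi>0$ with spectrum in $[-b,b]$, such that $\int\chi=1$ and $\chi(t)\le Ce^{-|t|^{1/2}}$. One may take a multiple of $h^2*h^2$, where $\hat h$ is a suitable Gevrey bump function. Write $\chi_k=\chi(\cdot-k)$.

A change of the unit of length affects neither the hypotheses nor the conclusion. By taking a large unit, we may assume that $\Omega'$ contains a point $p_0\in2\pi\mathbb Z$ and that
$$\sum_{k\ne0}\chi(k)\le\chi(0)/8. \tag{5.2}$$

Below, $\zeta$ is a reference configuration with law $\mu$. For $x\in\zeta$, Lemma 4.3 (a) gives a function $\phi_x\in PW_{\Omega'}$ with $\phi_x'(x)=1$ and $\phi_x'=0$ at the other particles. We take the one of least norm. Then
$$\psi_x=\phi_x'\,\chi(\cdot-x)/\chi(0)\in\mathcal S_\Omega$$
equals $1$ at $x$ and vanishes on the rest of $\zeta$.

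Call $x$ *regular* if $\|\phi_x\|_{L^2}\le M$ and no other particle lies within $1/M$ of $x$. Fix $M$ so that the irregular particles have intensity less than $b/(2\pi)$.

**Lemma 5.2.** *There are constants $c_0,c_1>0$, $u\in(0,1)$ and $n_0\in\mathbb N$ with the following property. For a.e. $\zeta$ and any numbers $s_x\in\{0,\pm1\}$ attached to its regular particles, there is a real entire function $\psi$ with spectrum in $\overline{\Omega'}+[-b,b]$ such that:*

(a) *$|\psi|+|\psi'|\le c_1$ on $\mathbb R$;*

(b) *$|\psi(x)|\ge c_0|\cos p_0x|$ for all $x\in\zeta$, and $\psi(x)$ has sign $s_x$ whenever $x$ is regular and $s_x\ne0$;*

(c) *$\psi$ has at most $n_0$ zeros in each $I_k$, and $|\psi\chi|\ge c_0$ on the complex disc $|z|\le u$.*

*Proof.* Let $A=4\sup_t\sum_k\chi_k(t)$, and set
$$\psi(t)=\psi^{\rm reg}(t)+\frac{\cos p_0t}{A}\sum_ka_k\chi_k(t),\qquad\psi^{\rm reg}=\sum_{x\text{ regular}}s_x\psi_x .$$
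Choose $a_k\in\{1,2\}$ so that $|\psi^{\rm reg}(k)+a_k\chi(0)/A|\ge\chi(0)/(2A)$.

The regular particles are separated, so $\psi^{\rm reg}$ is uniformly bounded. Bernstein's inequality gives (a). The second term of $\psi$ has modulus between $c|\cos p_0t|$ and $1/2$, while $\psi^{\rm reg}$ takes only the values $0,\pm1$ on $\zeta$. This gives (b).

By (5.2), $|\psi(k)|\ge\chi(0)/(4A)$ for all integers $k$. Also, $\psi$ is uniformly bounded on each horizontal strip. Jensen's formula and Cauchy's estimates now give (c). ∎

We next measure the distance between the statistics of two configurations. All configurations are now assumed to integrate $(1+|t|)^{-2}$, which holds $\mu$-a.s. Put
$$\mathcal B=\{\phi\in\mathcal S_\Omega:|\phi(t)|+|\phi'(t)|\le(1+|t|)^{-2}\},\qquad \|\xi-\eta\|_*=\sup_{\phi\in\mathcal B}|\langle\phi,\xi-\eta\rangle|,$$
$$\Gamma(\xi)^2=1+\sum_{x\in\xi}(1+|x|)^{-4},\qquad\varrho(\xi,\zeta)=\|\xi-\zeta\|_*/\Gamma(\zeta).$$
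The supremum may be taken over a countable set. Hence $\|\cdot-\eta\|_*$ belongs to $\mathcal F$, with gradient at most $\Gamma$. The definitions give
$$\|\tau_s\xi-\tau_s\eta\|_*\le(1+|s|)^2\|\xi-\eta\|_*, \tag{5.3}$$
$$\xi(I_k)\le C\langle\chi_k,\xi\rangle\le C\langle\chi_k,\zeta\rangle+C(1+|k|)^2\|\xi-\zeta\|_* . \tag{5.4}$$
Summing (5.4) against $(1+|k|)^{-4}$ shows that
$$\Gamma(\xi)\le C\,\Gamma(\zeta)\qquad\text{if }\varrho(\xi,\zeta)\le1. \tag{5.5}$$

Let $D_{\xi\zeta}$ be an integer-valued right-continuous primitive of $\xi-\zeta$. The quantity
$$U_k(\xi,\zeta)=1\wedge\int_{k-1}^{k+2}\big|D_{\xi\zeta}(t)-(\chi*D_{\xi\zeta})(k)\big|\,dt$$
does not depend on the choice of primitive. It measures the mismatch of the two configurations near $I_k$.

**Lemma 5.3.** *We have*
$$\lim_{L\to\infty}\lim_{\delta\downarrow0}\frac1L\,\mathbf E\sup_{\xi:\,\varrho(\xi,\zeta)\le\delta}\ \sum_{k=0}^{L-1}U_k(\xi,\zeta)=0 .$$

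*Proof.* Fix $\zeta$ and $L$. By (5.4), a sequence with $\varrho(\xi_n,\zeta)\to0$ is uniformly tempered and has a vaguely convergent subsequence. Along it, all Schwartz statistics and all $U_k$ converge. So the inner limit is obtained by putting $\delta=0$.

Choose measurably a configuration $\xi_L(\zeta)$ that comes within $1$ of the supremum for $\delta=0$. Average the law of $(\zeta,\xi_L)$ over $\tau_0,\dots,\tau_{L-1}$. By (5.4), the counts in unit intervals have uniformly bounded second moments. The averaged laws are therefore tight, and the contributions of distant particles to Schwartz statistics and to $U_0$ are uniformly small.

Any limit $(\zeta,\xi)$ is $\mathbb Z$-invariant, its first marginal is $\mu$, and it satisfies (4.3). The integer translates of $\chi*1_{I_0}\in\mathcal S_\Omega$ sum to $1$, so $\mathbf E\xi(I_0)=\rho$. By Lemma 4.4, $\xi$ is supported on $\zeta$. Testing with $\psi_x$ gives $\xi(\{x\})=1$ for each $x\in\zeta$. Thus $\xi=\zeta$, and the mean of $U_0$ under the averaged laws tends to zero. ∎

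Given $\varepsilon\in(0,1/10)$, call the cell $I_k$ *good* for $(\zeta,\xi,\eta)$ if the following two conditions hold.

**(G1)** No particle of $\zeta$ is within $3\varepsilon$ of an endpoint of $I_k$. The particles $x\in\zeta\cap I_k$ are more than $3\varepsilon$ apart and satisfy $c_0|\cos p_0x|>c_1\varepsilon$.

**(G2)** $U_k(\xi,\zeta)<\varepsilon/8$ and $U_k(\eta,\zeta)<\varepsilon/8$.

For a good cell, let $j_k$ be the number of irregular particles of $\zeta$ in $I_k$. For a bad cell, let $j_k=n_0+1+\xi(I_k)+\eta(I_k)$. These numbers will bound the number of intervals on which a sign has to be corrected. Put
$$N(\zeta)=\sup\Big\{\sum_{k=0}^{L-1}j_k:\ \varrho(\xi,\zeta)\le2\delta,\ \varrho(\eta,\zeta)\le2\delta\Big\},\qquad N_l=N(\tau_{lL}\zeta).$$
We call $[lL,(l+1)L)$ the $l$-th *block*, and denote its center by $t_l$.

**Lemma 5.4.** *We can fix $\varepsilon$, $L\ge8$ and $\delta\le L^{-2}$ so that the following holds. The variable $N$ has all moments, and for a.e. $\zeta$ there is $P\in PW_{(-b,b)}$ that vanishes to order at least $N_l$ at each $t_l$ and satisfies $|P|\ge1$ on the complex unit disc.*

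*Proof.* For $\delta\le L^{-2}$ and $0\le k<L$, (5.4) gives
$$j_k\le C\big(\langle\chi_k,\zeta\rangle+\Gamma(\zeta)\big),$$
with $C$ independent of $\varepsilon,L,\delta$. The right side has uniformly bounded moments of each order.

Let $\theta>0$. The probability that (G1) fails tends to zero with $\varepsilon$. Choose $\varepsilon$ first, and then $L$ and $\delta$ by Lemma 5.3, so that the expected maximal number of bad cells in a block is at most $\theta L$. By the Cauchy–Schwarz inequality,
$$\mathbf EN\le\frac{bL}{2\pi}+C\sqrt\theta\,L<\frac{bL}{\pi}$$
if $\theta$ is small.

The operator
$$P\mapsto\big(N_l^{-1/2}b^{-j}P^{(j)}(t_l)\big)_{l\in\mathbb Z,\ 0\le j<N_l}$$
is bounded on $PW_{(-b,b)}$ by the Bernstein and Plancherel–Pólya inequalities. Apply (2.1) with blocks in place of unit cells. The kernel has dimension at least $bL/\pi-\mathbf EN>0$. Since $\tau_L$ is ergodic, the kernel is nonzero a.s. Take a nonzero element, divide out its zeros in the closed unit disc, and multiply by a constant. ∎

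We now construct cut-off functions. Let $\mathfrak K_r$ be the set of $\zeta$ for which the conclusions of Lemmas 5.2 and 5.4 hold with $\|P\|_{L^2}\le r$, and for which
$$N_l+\Gamma(\tau_{lL}\zeta)^2\le r(1+|l|)^{1/4}\qquad(l\in\mathbb Z).$$
By the Borel–Cantelli lemma, $\mathfrak K_r$ increases to a set of full measure. For large $r$ define
$$\kappa_r(\xi)=\inf_n\ \sup_{\zeta\in\mathfrak K_r}\ \min_{|l|\le n}\big(1-\delta^{-1}\varrho(\tau_{lL}\xi,\tau_{lL}\zeta)\big)_+ .$$

Each function inside the minimum belongs to $\mathcal F$. Its gradient is at most $\Gamma(\tau_{lL}\xi)/(\delta\,\Gamma(\tau_{lL}\zeta))$, and vanishes a.e. where the function is zero. By (5.5), the gradient is at most $C/\delta$.

For fixed $n$, the supremum may be taken over a countable set. Indeed, finite configurations with rational points approximate any configuration simultaneously in $\|\cdot\|_*$ and in finitely many translates of $\Gamma$, so the relevant pseudometric is separable. Lemma 5.1 now gives
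$$\kappa_r\in\mathcal F,\qquad|\nabla\kappa_r|\le C/\delta,\qquad\kappa_r=1\text{ on }\mathfrak K_r, \tag{5.6}$$
with $C$ independent of $r$.

**Lemma 5.5.** *Let $g\in C_0^\infty((-u/2,u/2))$. There is $C=C(r,g)$ such that*
$$|\langle g,\xi-\eta\rangle|\le C\|\xi-\eta\|_*\qquad\text{whenever }\kappa_r(\xi)>0\text{ and }\kappa_r(\eta)>0 .$$

*Proof.* Constants may now depend on $r$ and $g$, but not on the configurations. By (5.5),
$$\xi(I_k)+\eta(I_k)\le C(1+|k|)^{1/4}. \tag{5.7}$$
We may therefore assume that $\Delta=\|\xi-\eta\|_*$ is small. Let $n\ge1$ be an integer with $n^3\Delta\le c$, where $c$ is a small constant. Choose $\zeta\in\mathfrak K_r$ with $\varrho(\tau_{lL}\xi,\tau_{lL}\zeta)<\delta$ for $|l|\le n$. By (5.3), the same holds for $\eta$ with $2\delta$ in place of $\delta$. Let $J$ be the union of the blocks with $|l|\le n$.

*Step 1: matching the signs.* Normalize $D=D_{\xi\eta}$ by $|(\chi*D)(0)|\le1/2$. By (5.7), $|D(t)|\le C(1+|t|)^2$. Since $|(\chi*D)'(t)|\le C(1+|t|)^2\Delta$, we have $|\chi*D|\le3/4$ on $J$ if $c$ is small.

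Let $I_k\subset J$ be good, and let $t\in I_k$ be at distance at least $\varepsilon$ from $\zeta$. The function $D_{\xi\zeta}$ is nondecreasing on $(t-\varepsilon,t+\varepsilon)$, so (G2) gives
$$|D_{\xi\zeta}(t)-(\chi*D_{\xi\zeta})(k)|<1/8 .$$
The same holds for $\eta$. Hence $|D(t)|<1$, and so $D(t)=0$.

The displayed inequality also shows that $D_{\xi\zeta}$ and $D_{\eta\zeta}$ are constant on the set of such $t$. Thus $\xi$ and $\eta$ each have exactly one point in $(x-\varepsilon,x+\varepsilon]$, for every $x\in\zeta\cap I_k$. In particular, $D$ does not change sign on this interval.

For regular $x$ in a good cell of $J$, let $s_x$ be that sign, with $s_x=0$ if $D$ vanishes there. Put $s_x=0$ for the other regular particles, and take $\psi$ from Lemma 5.2. By (G1), $\psi$ has no zero within $\varepsilon$ of any particle of $\zeta$ in a good cell.

It follows that each cell $I_k\subset J$ contains at most $j_k$ disjoint open intervals such that $\psi D\le0$ on them and $\psi D\ge0$ a.e. on the rest of the cell. In a good cell, these intervals surround irregular particles. In a bad cell, they are cut out by the zeros of $\psi$ and the jumps of $D$.

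Let $\Lambda$ be the list of endpoints of all these intervals, with multiplicity. Then
$$\psi(t)D(t)\prod_{\lambda\in\Lambda}(t-\lambda)\ge0\qquad\text{a.e. on }J. \tag{5.8}$$
The $l$-th block contributes an even number of endpoints, and at most $2N_l$. Write $t(\lambda)$ for the center of the block that contributed $\lambda$.

*Step 2: a band-limited multiplier.* Take $P$ from the definition of $\mathfrak K_r$, and put
$$\Psi(z)=\psi(z)\chi(z)P(z)^2\,\frac{\prod_{\lambda\in\Lambda,\,|\lambda|>u}(1-z/\lambda)}{\prod_{\lambda\in\Lambda}(1-z/t(\lambda))},\qquad q_0(z)=\prod_{\lambda\in\Lambda,\,|\lambda|\le u}(z-\lambda).$$
The zeros of $P^2$ cancel the denominator. By (5.8), $\Psi q_0D$ has one sign a.e. on $J$. The degree $m$ of $q_0$ is at most $C$.

For $|\lambda|>u$ we have
$$\frac{1-z/\lambda}{1-z/t(\lambda)}=1+\frac{z(\lambda-t(\lambda))}{\lambda(t(\lambda)-z)}. \tag{5.9}$$
Suppose that $|\operatorname{Im}z|\le1$ and that $z$ is at distance at least $1$ from all centers. The moduli of the last terms in (5.9) then have sum at most
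$$C\sum_l\frac{(1+|l|)^{1/4}\,|z|}{(1+|l|)\,|t_l-z|}\le C(1+|z|)^{1/3}.$$
So the entire function $\Psi/(\psi\chi)$ is bounded by $Ce^{C|z|^{1/3}}$ at such points. The maximum principle extends this bound to the unit discs around the centers.

On the disc $|z|\le3u/4$, the factors (5.9) are uniformly bounded away from zero, and their deviations from $1$ have bounded sum. Together with Lemma 5.2, this gives
$$|\Psi(t)|\le Ce^{-|t|^{1/2}/2}\quad(t\in\mathbb R),\qquad|\Psi(z)|\ge1/C\quad(|z|\le3u/4). \tag{5.10}$$

Let $q$ be a real polynomial whose degree and coefficients are bounded by $C$. Then $\Psi q$ is the product of $\psi$ and a Schwartz function of exponential type at most $3b$. By the Paley–Wiener theorem and (5.1), its spectrum is a compact subset of $\Omega\setminus\{0\}$. It therefore has a primitive in $\mathcal S_\Omega$, which lies in $C\mathcal B$ by (5.10). Integration by parts gives
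$$\Big|\int\Psi qD\,dt\Big|\le C\Delta. \tag{5.11}$$
Take $q=q_0$ and use the constant sign on $J$. We obtain
$$\int|\Psi q_0D|\,dt\le C\Delta+2\int_{J^c}|\Psi q_0D|\,dt\le C(\Delta+n^{-3}). \tag{5.12}$$

*Step 3: interpolation.* By (5.10) and Cauchy's estimates, the function $v=g'/\Psi$, extended by zero, has derivatives up to order $m$ bounded by $C$. Let $q_1$ be its Hermite interpolation polynomial at the zeros of $q_0$, with $q_1=0$ if $m=0$. Newton's formula shows that the coefficients of $q_1$ are bounded by $C$, and that
$$|v-q_1|\le\frac{\|v^{(m)}\|_\infty}{m!}\,|q_0|\qquad\text{on }\mathbb R .$$
Thus $|g'-\Psi q_1|\le C|\Psi q_0|$. By (5.11) and (5.12),
$$|\langle g,\xi-\eta\rangle|=\Big|\int g'D\,dt\Big|\le C(\Delta+n^{-3}).$$
Take $n$ as large as allowed, or let $n\to\infty$ if $\Delta=0$. ∎

**Proof of Theorem 3.1 (ii).** Let $f=\langle g,\cdot\rangle$ with $g$ as in Lemma 5.5. By (5.7), $|f|$ is bounded on $\{\kappa_r>0\}$ by some constant $A_r$. Choose a sequence $\eta_j$ that is dense in this set for $\|\cdot\|_*$, and put
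$$\tilde f(\xi)=A_r\wedge\inf_j\big(f(\eta_j)+C(r,g)\|\xi-\eta_j\|_*\big).$$
By Lemma 5.1 (a), $\tilde f$ is a bounded element of $\mathcal F$. By Lemma 5.5, it equals $f$ on $\{\kappa_r>0\}$. Hence $\kappa_rf=\kappa_r\tilde f\in\mathcal F$.

By (5.6), $\kappa_rf\to f$ a.e. and $\sup_r\|\kappa_rf\|_1<\infty$. So $f\in\mathcal F$. The space $\mathcal F$ is translation invariant, so a partition of unity gives $\langle g,\cdot\rangle\in\mathcal F$ for every $g\in C_0^\infty(\mathbb R)$. Lemma 5.1 (b) yields $\mathcal F=\mathcal D^\mu$. ∎
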